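# Periodic Bursts for Colocated Model Retraining and Inference with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge server that retrains and serves a model on one budget can split the budget steadily, or it can retrain in bursts. We ask which is better in the model of Cai, Zhou and Huang when old retraining is forgotten. Suppose that accuracy depends on the last $w$ slots and that the budget leaves two undominated configuration pairs, as every fixed budget that forces a choice does in their experiment. We prove that, for every concave learning curve, a long-run optimal schedule retrains for $a$ slots, favors inference for $b$ slots, and repeats. Here $a+b\ge w$ and $\binom a2+\binom b2\le\binom{w+1}2$, so the period lies between $w$ and $\sqrt2\,w+2$. The best pair is found in $O(w)$ time, although the problem has $2^w$ states. With arbitrary configuration lists the problem is NP-hard, but we determine the largest factor by which any schedule can beat the steady split. It tends to $4-2\sqrt2$ for long windows, and it equals $2/(1+\alpha)$ for memory discounted at rate $\alpha$.

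## I. Introduction

A model deployed at the edge loses accuracy as its data drift. Retraining restores accuracy, but it takes computation away from inference. What a round of retraining is worth depends on how long it stays useful, and three descriptions are natural:

1) *uniform memory*, where all past retraining counts equally;
2) *window memory*, where only the last $w$ slots count;
3) *discounted memory*, where the effect decays geometrically.

Systems such as Ekya [2] and RECL [3] manage the trade-off heuristically. Cai, Zhou and Huang [1] gave it a mathematical form, in which the reward of a slot is the inference profit times a concave function of past retraining. They analyzed uniform memory and left the other two models open. When resources are limited, their algorithm ORRIC moves gradually from retraining to inference. They call this Focus-Shift, and they expect other sensible algorithms to behave similarly.

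A model that forgets must keep being retrained, so a one-way shift cannot suffice. The obvious replacement is a steady split: returns to retraining are concave, and there is no set-up cost to amortize. However, the reward is a product. It favors schedules in which the model is at its best when inference is also at its best. This leads to our question:

*If the environment is perfectly steady, should retraining be steady too? If not, what is the best rhythm, and how much does it gain?*

Our contributions are as follows.

1) We solve the window model exactly for two undominated configuration pairs (Section IV). Every periodic schedule is dominated by a mixture of simple on-off cycles, and the same mixture works for all learning curves. This yields an optimal $O(w)$-time algorithm.

2) We show that bursts beat the steady split whenever that split uses both pairs and the window is long. We also confine the optimal burst to a region that does not depend on the curve (Section V).

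3) For arbitrary configuration lists, we find the largest gain over the steady split under all three memory models (Section V). With any long fading memory and i.i.d. budgets, ORRIC with suitably frozen weights asymptotically earns at least $(2+\sqrt2)/4\approx85.4\%$ of the offline optimum. This constant is sharp.

## II. Background and Related Works

### A. Retraining under Drift

For uniform memory and adversarial inputs, [1] proves that ORRIC has a better competitive ratio than never retraining once the horizon is long enough. It gives no result for the other memory models. The works [4], [5] decide when to pay a retraining cost in order to avoid staleness. Beytur et al. [6] derive bang-bang training policies under sudden concept changes and an average budget. In these three works, training does not lower the quality of concurrent inference. That coupling is the cause of the oscillation studied here.

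### B. Periodic Operation and Extremal Sequences

Whether cycling beats a steady state is a classical question. Periodic control has a local frequency test for it [7], and advertising theory studies it under the name of pulsing [8]. Our two-mode window model is a two-armed tallying bandit [9] with known rewards. That work bounds the regret of learning, whereas we identify the optimal sequence.

For convex repulsive interactions and multimodular costs, evenly spread sequences are optimal [10], [11]. Box-shaped repulsion is known to produce clusters instead [12].

The closest mathematical result is due to Antoniuk, Dudek and Ruciński [13, Lemma 2.2]. Two-color the $w$-th power of a $T$-vertex path, where $w\ge2$, with no $w+1$ consecutive vertices alike. They show that at least
$$T\min_{1\le\ell\le w}\frac1\ell\left[\binom\ell2+\binom{w-\ell+1}2\right]-2w^2$$
edges are monochromatic. In our terms this is a linear, symmetric case. It supplies the extremal density behind the window constant in Theorem 5, and we do not claim that density as new.

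**Remark**: The proof in [13] trades edges lost in one place for edges gained in another. Under a nonlinear curve, these have different values. We use a level-crossing decomposition instead, which handles all concave curves and all retraining frequencies at once.

## III. System Model and Problem Formulation

### A. Resource Allocation Model

We use the model of [1] with the same amount of data, normalized to 1, in each slot $t=1,\dots,T$. Retraining configuration $i$ has profit $A_i^T\ge0$ and cost $C_i^T$. Inference configuration $j$ has profit $A_j^I>0$ and cost $C_j^I$. Both lists are finite, and within each list profit increases with cost.

A *mode* is a pair $(x,y)=(A_i^T,A_j^I)$ with $C_i^T+C_j^I\le C_{(t)}$. At least one mode always exists. A schedule picks a mode $(x_t,y_t)$ in each slot. The budget $C_{(t)}$ is constant except in Theorem 6, where it is i.i.d. A mode that another mode dominates in both coordinates is never needed.

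**Property 1.** *If consecutive retraining costs differ by at least $C^I_{\max}-C^I_{\min}$, then every budget leaves at most two undominated modes.*

*Proof.* Let $i$ be the costliest retraining configuration that occurs in a mode. The next cheaper one, if it exists, is affordable together with the best inference configuration. That mode dominates all other modes that do not use $i$. ∎

The experiment of [1] has this property. Its inference costs range from 6.35 to 7.94 million multiply-accumulate operations per image. Its sampling ratios differ by at least 0.1, and labeling one sampled image already costs at least 65.76 million operations.

### B. Long-term Accuracy Model

A *kernel* is a sequence $\kappa_1\ge\kappa_2\ge\dots\ge0$ with $\kappa_1>0$. For any sequence $x$, put $\langle x\rangle_1=0$ and
$$\langle x\rangle_t=\frac{\sum_{\tau<t}\kappa_{t-\tau}x_\tau}{\sum_{\tau<t}\kappa_{t-\tau}}\qquad(t\ge2).$$
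Uniform memory has $\kappa_d=1$. Window memory has $\kappa_d=1/w$ for $d\le w$ and $\kappa_d=0$ afterwards. Discounted memory has $\kappa_d=(1-\alpha)\alpha^{d-1}$ with $0<\alpha<1$. We call a kernel *fading* if $\sum_d\kappa_d=1$. A small $\kappa_1$ then means a long memory.

As printed in [1], the window sum is divided by the data volume of the entire past. Retraining would then have no long-run value, so we divide by the volume of the window.

**Assumption 1** (as in [1]). *The curve $f$ is concave and continuously differentiable on $[0,A^T_{\max}]$, with $f(0)>0$ and $f'>0$.*

The problem and its long-run value are
$$\mathrm{OPT}_T=\max\sum_{t=1}^T y_t\,f(\langle x\rangle_t),\qquad \lambda=\limsup_{T\to\infty}\frac{\mathrm{OPT}_T}{T}.\tag{P}$$

A *memoryless rule* chooses a mode, possibly at random, from the current budget alone. The expected profit pairs of such rules form a polytope $\mathcal K$. For a constant budget, $\mathcal K$ is the convex hull of the modes. The *steady value* is
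$$\sigma=\max_{(x,y)\in\mathcal K}y f(x)=\bar y f(\bar x).$$
We write *Steady* for a rule with expected profits $(\bar x,\bar y)$.

Under a fading kernel, Steady earns between $\sigma-O(\sqrt{\kappa_1})$ and $\sigma$ per slot in the long run, in expectation. Indeed, $y_t$ is independent of $\langle x\rangle_t$. The latter has mean $\bar x$ and limiting variance $O(\sum_d\kappa_d^2)=O(\kappa_1)$, and $f$ is Lipschitz and concave.

### C. Existing Approaches

Under window memory, $\lambda$ is a maximum cycle mean in the graph of window contents. Karp's algorithm [14] applies, but the graph has $2^w$ vertices even for two modes. Local tests do not certify optimality, because (P) is not concave. For unrestricted lists there is a further obstacle, proved in Appendix A.

**Theorem 1.** *With arbitrary configuration lists, computing $\lambda$ under window memory is NP-hard, even if the budget is constant, $f$ is quadratic and $w$ is given in unary.*

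## IV. Algorithm Design

This section treats window memory with two undominated modes. We proceed in three steps. (i) We compute the reward of an on-off cycle (Lemma 1). (ii) We write the reward of any periodic schedule as a nonnegative combination of values of that formula (Lemma 2). (iii) We eliminate the terms that correspond to no burst (Lemma 3).

### A. Decomposing the Target Function of (P)

The *serving mode* is $(x^-,u)$ and the *retraining mode* is $(x^+,v)$, where $x^-<x^+$ and $u>v$. Let $z_t=1$ if slot $t$ uses the retraining mode, and $z_t=0$ otherwise. Periodic schedules are regarded as two-sided sequences. Define
$$\phi(\rho)=f\big(x^-+\rho(x^+-x^-)\big),\qquad \phi_k=\phi(k/w),\qquad \Delta_k=\phi_{k+1}-\phi_k .$$
The numbers $\Delta_k$ are positive and nonincreasing. The *level* of slot $t$ is $S_t=\sum_{d=1}^w z_{t-d}$. Once the window is full, slot $t$ earns $r_{z_t}(S_t)$, where
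$$r_0(k)=u\phi_k,\qquad r_1(k)=v\phi_k.\tag{1}$$

For $a,b\in\{0,\dots,w\}$ we always write $m=w-b$. Set
$$G(k)=\sum_{i=0}^{k-1}\big(r_1(i)+r_0(i+1)\big),$$
$$R(a,b)=\big[G(a)+(w-a)r_0(a)\big]+\big[m\,r_1(m)-G(m)\big].\tag{2}$$
If $a+b\ge w$, we call $(a,b)$ a *burst* and identify it with the schedule that repeats $a$ ones followed by $b$ zeros. The constant schedules are the bursts $(0,w)$ and $(w,0)$.

Lemmas 1 and 2 hold for arbitrary functions $r_0$ and $r_1$.

**Lemma 1.** *One period of a burst $(a,b)$ earns $R(a,b)$.*

*Proof.* The $j$-th one has level $\max(m,j-1)$. So $m$ ones have level $m$, and the others have levels $m,\dots,a-1$. The $j$-th zero has level $\min(a,w-j+1)$. So $w-a$ zeros have level $a$, and the others have levels $a,\dots,m+1$. Summing gives (2). ∎

**Lemma 2.** *Let $z$ have period $n$. There are weights $\omega(a,b)\ge0$ on $\{0,\dots,w\}^2$, depending only on $z$ and $w$, such that for all $r_0,r_1$,*
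$$\sum_{t=1}^n r_{z_t}(S_t)=\sum_{a,b}\omega(a,b)R(a,b).\tag{3}$$

*Proof.* We work with times modulo $n$. Let $N_0(k)$ and $N_1(k)$ count the zeros and the ones at level $k$. Put
$$\Phi_t=\sum_{d=1}^w(w+1-d)z_{t-d},\qquad\text{so that}\qquad \Phi_{t+1}-\Phi_t=wz_t-S_t .$$
Define $c_0,\dots,c_{w-1}$ by
$$(k+1)(w-k)\,c_k=\sum_{t:\,S_t\le k}(wz_t-S_t),\tag{4}$$
and let $c_{-1}=c_w=0$. Then (4) also holds for $k=-1$, where the sum is empty, and for $k=w$, where it telescopes. The $c_k$ may be negative. The key fact is the upper bound
$$c_k\le\min\{N_1(k),\,N_0(k+1)\}\qquad(0\le k<w).\tag{5}$$

If $S_t\le k$ holds for all $t$ or for none, then $c_k=0$ and (5) is clear. Otherwise the times with $S_t\le k$ form $J$ maximal cyclic intervals. Let $[t',t'']$ be one of them. Since $S_{t+1}-S_t=z_t-z_{t-w}$, we have
$$S_{t'}=S_{t''}=k,\qquad S_{t'-1}=S_{t''+1}=k+1,\qquad z_{t'-1}=0,\qquad z_{t''}=1.$$
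Hence $J\le\min\{N_1(k),N_0(k+1)\}$. The contribution of this interval to (4) is
$$\Phi_{t''+1}-\Phi_{t'}\le\big[w+\dots+(w-k)\big]-\big[1+\dots+k\big]=(k+1)(w-k).$$
So $c_k\le J$, which proves (5).

Subtracting consecutive cases of (4) and rearranging gives, for $0\le k\le w$,
$$(w-k)\big(N_1(k)-c_k\big)-k\big(N_0(k)-c_{k-1}\big)=k(w-k)(c_k-c_{k-1}).\tag{6}$$
We now choose $\nu_k,\pi_k\ge0$ for $0\le k\le w$ such that
$$N_1(k)=c_k+k\nu_k,\qquad N_0(k)=c_{k-1}+(w-k)\pi_k,\qquad c_k-c_{k-1}=\nu_k-\pi_k.\tag{7}$$

- For $0<k<w$, the first two equations define $\nu_k$ and $\pi_k$. They are nonnegative by (5), and the third equation follows from (6).
- For $k=0$, (6) gives $c_0=N_1(0)$. Take $\pi_0=N_0(0)/w$ and $\nu_0=\pi_0+c_0$.
- For $k=w$, (6) gives $c_{w-1}=N_0(w)$. Take $\nu_w=N_1(w)/w$ and $\pi_w=\nu_w+c_{w-1}$.

Summing the third equation shows that $\sum_k\nu_k=\sum_k\pi_k=:Z$ and that $c_i=\sum_{k>i}(\pi_k-\nu_k)$. Therefore
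$$\sum_{i=0}^{w-1}c_i\big(r_1(i)+r_0(i+1)\big)=\sum_k(\pi_k-\nu_k)G(k).$$
By (7), the left side of (3) equals
$$\sum_k\pi_k\big[G(k)+(w-k)r_0(k)\big]+\sum_k\nu_k\big[k\,r_1(k)-G(k)\big].$$
The case $r_0=r_1\equiv1$ shows that $Z>0$. Take $\omega(a,b)=\pi_a\nu_{w-b}/Z$. ∎

Pairs with $a+b<w$ can occur in (3). The next lemma removes them.

**Lemma 3.** *Let $r_0,r_1$ be given by (1), with any $u\ge v\ge0$ and any nondecreasing concave $\phi$. If $a+b<w$, then*
$$R(a,b)\le\frac bw\,R(a,w-a)+\frac aw\,R(w-b,b).$$

*Proof.* Here $a<m$. Concavity and monotonicity give
$$G(m)-G(a)=v\sum_{k=a}^{m-1}(\phi_k+\phi_{k+1})+(u-v)\sum_{k=a}^{m-1}\phi_{k+1}\ge(m-a)\big[v(\phi_a+\phi_m)+(u-v)\phi_a\big].$$
By (2), $R(a,b)\le bu\phi_a+av\phi_m$. On the other hand,
$$R(a,w-a)=\big(wu-a(u-v)\big)\phi_a,\qquad R(w-b,b)=\big(wv+b(u-v)\big)\phi_m.$$
So the right side of the lemma equals $bu\phi_a+av\phi_m+\frac{ab}w(u-v)(\phi_m-\phi_a)$, and its last term is nonnegative. ∎

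**Theorem 2.** *Consider two modes and a window of length $w$.*

*(a) For every periodic schedule $z$, there is a probability distribution on bursts, depending only on $z$ and $w$, with two properties. The mean of $a/(a+b)$ is the retraining frequency of $z$. The mean of $R(a,b)/(a+b)$ is at least the average reward of $z$, for all $u\ge v\ge0$ and all nondecreasing concave $\phi$.*

*(b) We have*
$$\lambda=\max_{\text{bursts }(a,b)}\frac{R(a,b)}{a+b}.$$
*For every $T$, a maximizing burst earns at least $\mathrm{OPT}_T-4wu\phi_w$.*

*Proof.* (a) Apply (3) with $r_0=r_1\equiv1$, and then with $r_0\equiv0$ and $r_1\equiv1$. This gives
$$\sum\omega(a,b)(a+b)=n,\qquad \sum\omega(a,b)\,a=\sum_{t=1}^n z_t.$$
Replace each pair with $a+b<w$ by the two bursts of Lemma 3, with the factors $b/w$ and $a/w$. Both sums are preserved, and the right side of (3) does not decrease. If $\omega'$ denotes the new weights, give $(a,b)$ the probability $\omega'(a,b)(a+b)/n$.

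(b) Let $\lambda^*$ be the maximum. No slot earns more than $U=u\phi_w$. Extending a $T$-slot schedule periodically changes the rewards of its first $w$ slots only. So (a) gives $\mathrm{OPT}_T\le\lambda^*T+wU$.

A burst has period at most $2w$, so complete periods after slot $w$ cover at least $T-3w$ slots. A maximizing burst therefore earns at least $\lambda^*T-3wU$. ∎

### B. Burst Retraining and Inference Co-location

By (2), the increments of $R$ in its two arguments are
$$g_a=R(a,b)-R(a-1,b)=v\phi_{a-1}+(w-a+1)u\Delta_{a-1},$$
$$h_b=R(a,b)-R(a,b-1)=u\phi_{m+1}-(m+1)v\Delta_m .$$
Both lists decrease, since $g_{a+1}-g_a\le(v-u)\Delta_{a-1}$ and $h_{b+1}-h_b\le(v-u)\Delta_m$. Algorithm 1, which we call BRIC, merges them.

> **Algorithm 1: BRIC**
>
> **Input:** $u$, $v$ and $\phi_0,\dots,\phi_w$.
>
> 1. Set $a=b=0$, $K=R(0,0)$ and $g_{w+1}=h_{w+1}=-\infty$.
> 2. While $a+b<w$ or $\max\{g_{a+1},h_{b+1}\}>K/(a+b)$:
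>    - if $g_{a+1}\ge h_{b+1}$, add $g_{a+1}$ to $K$ and increase $a$ by 1;
>    - otherwise, add $h_{b+1}$ to $K$ and increase $b$ by 1.
> 3. Repeat forever: $a$ slots in the retraining mode, then $b$ slots in the serving mode.

BRIC finds a maximizing burst with $O(w)$ arithmetic operations. Because the lists decrease, after $n$ steps $K$ is the largest value of $R$ over pairs with $a+b=n$. From $n=w$ on, each step raises $K/n$. When the loop stops, no remaining increment exceeds $K/n$, so no longer period is better.

**Remark**: BRIC does not need the horizon. Unlike ORRIC, it needs the values of the curve. Theorem 2(a) and the first part of Theorem 4 restrict the search even when the curve is unknown.

## V. Performance Analysis

Theorems 3 and 4 keep the setting of Section IV. They are proved in Appendices B and C.

**Theorem 3.** *(a) If $u\phi'(0)\le(u-v)\phi(0)$, always using the serving mode is long-run optimal for every $w$.*

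*(b) If $v\phi'(1)\ge(u-v)\phi(1)$, always using the retraining mode is long-run optimal for every $w$.*

*(c) In all other cases, $\liminf_{w\to\infty}\lambda>\sigma$.*

**Insight**: Case (c) is exactly the case in which Steady mixes the two modes. Consider a cycle slightly longer than the window. During most of the serving phase, the part of the cycle that the window misses contains no retraining, so the model is better than average. During most of the retraining phase, the model is worse than average, but then its quality matters less. This gain is of first order in the excess length of the cycle, and the loss from concavity is of smaller order.

**Theorem 4.** *Every optimal burst satisfies*
$$\binom a2+\binom b2\le\binom{w+1}2,\qquad\text{and hence}\qquad w\le a+b<\sqrt2\,w+2 .$$
*If $f$ is affine, it also satisfies $\binom{a+1}2+\binom{b+1}2\ge\binom{w+1}2$, so that $\big|\sqrt{a^2+b^2}-w\big|<2$.*

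**Insight**: Up to rounding, $(a,b)$ lies between the chord $a+b=w$ and the arc $a^2+b^2=w^2$. For an affine curve it lies on the arc, and the profits only decide where.

We now allow arbitrary configuration lists.

**Definition 1.** *The scheduling gain $\Gamma(\kappa)$ is the supremum of $\lambda/\sigma$ over all configuration lists, constant budgets, and curves satisfying Assumption 1.*

The next lemma reduces the gain to a directed cut problem. It uses the supporting-line property of a product maximizer, familiar from Nash bargaining [15].

**Lemma 4.** *Let $\mathrm{Cut}_T=\max_{\xi\in[0,1]^T}\sum_{t=1}^T(1-\xi_t)\langle\xi\rangle_t$. This maximum is attained at a binary $\xi$, and*
$$\Gamma(\kappa)=\limsup_{T\to\infty}\frac{4\,\mathrm{Cut}_T}{T}.$$

*Proof.* The sum is affine in each $\xi_t$, which proves the first claim. Let $\hat f\ge f$ be the tangent to $f$ at $\bar x$. First-order optimality of $(\bar x,\bar y)$ gives
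$$\max_{(x,y)\in\mathcal K}\left[\frac{\hat f(x)}{2f(\bar x)}+\frac y{2\bar y}\right]=1.\tag{8}$$
For any schedule, put $p_t=\hat f(x_t)/(2f(\bar x))$ and $q_t=y_t/(2\bar y)$. Both are positive. Since $\hat f$ is affine,
$$y_tf(\langle x\rangle_t)\le4\sigma\,q_t\langle p\rangle_t\qquad(t\ge2).\tag{9}$$
For a constant budget, (8) gives $q_t\le1-p_t$. Hence $\mathrm{OPT}_T\le4\sigma\,\mathrm{Cut}_T+O(1)$.

Conversely, take the undominated modes $(0,1)$ and $(1,\varepsilon)$, and $f(s)=\varepsilon+s$. Then $\mathrm{OPT}_T\ge\mathrm{Cut}_T$ and $\sigma\le(\frac12+\varepsilon)^2$. Let $\varepsilon\to0$. ∎

**Theorem 5.** *The scheduling gains of the three memory models are as follows.*

| Memory | $\Gamma(\kappa)$ | Extremal schedule |
|---|---|---|
| Window | $\displaystyle\Gamma_w=4+\frac2w-\min_{1\le\ell\le w}\Big(\frac{2\ell}w+\frac{w+1}\ell\Big)$ | burst with $a=b\approx w/\sqrt2$ |
| Discounted | $2/(1+\alpha)$ | strict alternation |
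| Uniform | $4/e$ | Focus-Shift, switching at $T/e$ |

*Moreover, $\Gamma_w\to4-2\sqrt2$ as $w\to\infty$, and every fading kernel satisfies*
$$\Gamma(\kappa)\le4-2\sqrt2+(2\sqrt2-2)\kappa_1.\tag{10}$$

**Insight**: The way a model forgets determines whether timing matters. With a long discounted memory, Steady is nearly optimal. With a long window, bursts can gain about 17%, and asymptotically no fading kernel allows more. The proof is in Appendix D.

**Theorem 6.** *Fix the configuration lists, the curve, and a distribution from which the budgets are drawn independently. For every fading kernel, the offline optimum satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E\,\mathrm{OPT}_T}T\le\Big(\Gamma(\kappa)+O\big(\kappa_1^{1/3}\big)\Big)\sigma,$$
*where the implied constant does not depend on $\kappa$.*

**Insight**: By (8), Steady maximizes $Vx+Wy$ in each slot, with $V=f'(\bar x)/f(\bar x)$ and $W=1/\bar y$. It is therefore ORRIC with frozen weights and suitable random tie-breaking. By Theorem 6 and (10), it earns at least a fraction $(2+\sqrt2)/4-O(\kappa_1^{1/3})$ of the offline optimum. The window row of Theorem 5 shows that this constant cannot be improved. The proof is in Appendix E.

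## VI. Numerical Examples

The values below are computed from the formulas above for illustrative curves. They are not measurements.

### A. Setup

In the first example, $w=10$, $u=1$ and $v=\mu$, and $\phi$ is affine with $\phi(0)=\mu$ and $\phi(1)=1$. The value $\mu=0.56$ is close to the student model's accuracy ratio between its lowest and highest resolutions in [1].

In the second example, $w=6$, $u=4$, $v=1$ and $\phi_k=1+14k-k^2$, with $\phi$ quadratic.

### B. Results

In the first example, the optimal burst is $(7,7)$, and $\lambda=\mu+\frac{43}{140}(1-\mu)^2$.

| $\mu$ | Best fixed mode | Steady | BRIC |
|---|---|---|---|
| 0.10 | 0.1000 | 0.3025 | 0.3488 |
| 0.30 | 0.3000 | 0.4225 | 0.4505 |
| 0.56 | 0.5600 | 0.6084 | 0.6195 |

A Focus-Shift schedule changes mode a bounded number of times. Under window memory, its long-run reward is therefore at most that of the best fixed mode. The advantage of BRIC over Steady is large when drift and contention are both severe, and small otherwise.

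In the second example, $g=(313,234,169,118,81,58)$ and $h=(178,159,136,109,78,43)$. BRIC visits the bursts $(3,3)$, $(4,3)$ and $(4,4)$, with average rewards $85$, $89.7$ and $92.1$, and then stops. The steady value is $\sigma\approx85.4$.

## VII. Conclusion

Forgetting can make periodic retraining optimal even when the environment is constant and there are no set-up costs. For window memory and two modes, we found the optimal schedule for every concave curve. For arbitrary configuration lists, we found the exact worst-case loss of a steady split under all three memory models. Our exact schedule requires a constant budget, and the shape of the optimal cycle under random budgets remains open.

## Appendix

### A. Proof of Theorem 1

Take a Subset Sum instance with positive integers $d_1,\dots,d_w$, each at most the target $d$. Let $B=w(d+1)$ and $\theta=d+\sum_{i=1}^wB^i$. Let $\mathcal X\subset[0,\theta]$ consist of $0$ and the numbers $B^i$ and $B^i+d_i$ for $1\le i\le w$.

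Adding $w$ elements of $\mathcal X$ causes no carries in base $B$. So $\theta$ is a sum of $w$ elements of $\mathcal X$, with repetition allowed, exactly when the instance is solvable.

Put $\Lambda=9(w\theta)^2$. For each $x\in\mathcal X$, create a retraining configuration with profit and cost $x$. Also create an inference configuration with profit $\Lambda+\theta-wx$ and cost $\theta+1-x$. With budget $\theta+1$, the undominated modes are $(x,\Lambda+\theta-wx)$. The curve
$$f(s)=\Lambda+(ws-\theta)-\frac{(ws-\theta)^2}{4w\theta}$$
satisfies Assumption 1 on $[0,\theta]$.

For $t>w$, let $\epsilon_t=wx_t-\theta$ and $\delta_t=\sum_{i=1}^wx_{t-i}-\theta$. Slot $t$ earns
$$\Lambda^2+\Lambda(\delta_t-\epsilon_t)-\delta_t\epsilon_t-\frac{\Lambda-\epsilon_t}{4w\theta}\,\delta_t^2\ \le\ \Lambda^2+\Lambda(\delta_t-\epsilon_t)-\delta_t^2 .$$
Here we used that $\delta_t$ is an integer, that $|\epsilon_t|\le w\theta$, and that $(\Lambda-\epsilon_t)/(4w\theta)\ge w\theta+1$.

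Since $\delta_t$ is the mean of the preceding $w$ values of $\epsilon$, the partial sums of $\delta_t-\epsilon_t$ are bounded. If the instance is unsolvable, then $\delta_t\ne0$ always, so $\lambda\le\Lambda^2-1$. If it is solvable, repeating a solution gives $\delta_t\equiv0$ and average reward $\Lambda^2$. ∎

### B. Proof of Theorem 3

Let $s_t=S_t/w$. Over a period, $s_t$ and $z_t$ have the same mean. The reward $(u-(u-v)z_t)\phi(s_t)$ is at most each of
$$u\phi(0)+u\phi'(0)s_t-(u-v)\phi(0)z_t,$$
$$v\phi(1)-v\phi'(1)(1-s_t)+(u-v)\phi(1)(1-z_t).$$
Averaging over a period of an optimal burst proves (a) and (b).

For (c), note that $\sigma=\max_{0\le\rho\le1}\psi(\rho)$, where $\psi(\rho)=(u-(u-v)\rho)\phi(\rho)$. The hypothesis says that $\psi'(0)>0>\psi'(1)$. So a maximizer $\rho$ lies in $(0,1)$.

Fix a small $\eta>0$, and take $a=\lceil\rho(1+\eta)w\rceil$ and $b=\lceil(1-\rho)(1+\eta)w\rceil$. All levels of this burst are at least $m$, and all but at most $a-m$ zeros have level $a$. Thus
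$$R(a,b)\ge va\phi_m+ub\phi_a-u(a-m)(\phi_a-\phi_m).$$
Divide by $a+b$ and let $w\to\infty$:
$$\liminf_{w\to\infty}\lambda\ge v\rho\,\phi\big(\rho-(1-\rho)\eta\big)+u(1-\rho)\,\phi(\rho+\rho\eta)-O(\eta^2).$$
The right side is $\sigma+\eta\rho(1-\rho)(u-v)\phi'(\rho)+o(\eta)$, which exceeds $\sigma$ for small $\eta$. ∎

### C. Proof of Theorem 4

The first inequality is clear if $a+b=w$, so assume $a+b>w$. Then $(a-1,b)$ and $(a,b-1)$ are bursts, and optimality gives $g_a,h_b\ge\lambda$. Hence
$$R(a,b)-ag_a-bh_b\le0 .$$

Below, all sums run over $m<k<a$. For such $k$, exactly $w-k$ zeros have level above $k$, and exactly $k$ ones have level below $k$. Therefore
$$R(a,b)=u\Big[b\phi_{m+1}+\sum(w-k)\Delta_k\Big]+v\Big[a\phi_{a-1}-\sum k\Delta_{k-1}\Big].$$
It follows that $R(a,b)-ag_a-bh_b=uI_0+vI_1$, where
$$I_0=\sum(w-k)\Delta_k-a(w-a+1)\Delta_{a-1},\qquad I_1=b(m+1)\Delta_m-\sum k\Delta_{k-1}.$$
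The two terms outside the sums are the values of $(k+1)(w-k)\Delta_k$ at $k=a-1$ and at $k=m$. Telescoping between them gives
$$I_0+I_1=\sum k(w-k)(\Delta_{k-1}-\Delta_k)\ge0 .$$
Since $uI_0+vI_1=(u-v)I_0+v(I_0+I_1)\le0$, we get $I_0\le0$. On the other hand, $\Delta_k\ge\Delta_{a-1}>0$ gives
$$\frac{I_0}{\Delta_{a-1}}\ge\binom b2-\binom{w-a+1}2-a(w-a+1)=\binom a2+\binom b2-\binom{w+1}2 .$$
This proves the first inequality. It can be rewritten as $(a-\frac12)^2+(b-\frac12)^2\le w^2+w+\frac12$. Consequently $a+b\le1+\sqrt{2w^2+2w+1}<\sqrt2\,w+2$.

Now let $\Delta_k\equiv\Delta$. In one period of a burst, the levels of all slots sum to $wa$. By Lemma 1, the levels of the zeros sum to
$$X(a,b)=w(a+b)-\binom a2-\binom b2-\binom{w+1}2.\tag{11}$$
So $R(a,b)=u\phi_0b+v\phi_wa+(u-v)\Delta\,X(a,b)$.

The reverse inequality is clear if $a=w$ or $b=w$. Otherwise optimality gives $g_{a+1},h_{b+1}\le\lambda$, and so
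$$0\le R(a,b)-ag_{a+1}-bh_{b+1}=(u-v)\Delta\left[\binom{a+1}2+\binom{b+1}2-\binom{w+1}2\right].$$
This says that $(a+\frac12)^2+(b+\frac12)^2\ge w^2+w+\frac12$. The bound on $\sqrt{a^2+b^2}$ follows from the triangle inequality. ∎

### D. Proof of Theorem 5

We evaluate the cut in Lemma 4. For a fading kernel, define
$$Q_\kappa(p,q)=\sum_{1\le\tau<t\le T}\kappa_{t-\tau}\,p_\tau q_t .$$
The denominator of $\langle p\rangle_t$ tends to 1. So $\sum_tq_t\langle p\rangle_t=Q_\kappa(p,q)+o(T)$, uniformly over $p,q$ with a fixed bound.

*Window memory.* Extend a binary $\xi$ periodically. This only adds nonnegative terms to $Q_\kappa(\xi,1-\xi)$. Apply Theorem 2(a) with $u=1$, $v=0$ and $\phi_k=k/w$. By (11),
$$Q_\kappa(\xi,1-\xi)\le T\max_{\text{bursts}}\frac{X(a,b)}{w(a+b)}.\tag{12}$$
A maximizing burst attains this bound up to $O(w)$.

Write $X(a,b)=\chi(a)+\chi(b)$, where $\chi(\ell)=w\ell-\binom\ell2-\frac{w(w+1)}4$. Let $\ell^*$ maximize
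$$\frac{\chi(\ell)}\ell=w+\frac12-\frac\ell2-\frac{w(w+1)}{4\ell}$$
over the integers $1\le\ell\le w$. Since $\chi(0)<0$, we have $X(a,b)\le(a+b)\chi(\ell^*)/\ell^*$ for all bursts. If $2\ell<w$, then $\ell+1$ gives a larger value than $\ell$. So $(\ell^*,\ell^*)$ is a burst, and the maximum in (12) is $\Gamma_w/4$.

The AM-GM inequality and the bound $\sqrt{1+s}\ge1+(\sqrt2-1)s$ on $[0,1]$ give
$$\Gamma_w\le4+\frac2w-2\sqrt{2\Big(1+\frac1w\Big)}\le4-2\sqrt2+\frac{2\sqrt2-2}w.\tag{13}$$
The choice $\ell=\lceil w/\sqrt2\rceil$ then shows that $\Gamma_w\to4-2\sqrt2$.

*Fading kernels.* Such a kernel is a mixture of window kernels, with weights $\theta_w=w(\kappa_w-\kappa_{w+1})\ge0$. These satisfy $\sum_w\theta_w=1$ and $\sum_w\theta_w/w=\kappa_1$. Since $Q_\kappa$ is linear in $\kappa$, (12) and (13) imply (10).

*Discounted memory.* For binary $\xi$, put $\epsilon_t=2\xi_t-1$. Then $4\xi_\tau(1-\xi_t)=1+\epsilon_\tau-\epsilon_t-\epsilon_\tau\epsilon_t$. In $4Q_\kappa(\xi,1-\xi)$, the linear coefficient of $\epsilon_t$ is $\alpha^{t-1}-\alpha^{T-t}$. Hence
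$$4Q_\kappa(\xi,1-\xi)=T+O(1)-\frac{1-\alpha}{2\alpha}\Big(\sum_{t,\tau}\alpha^{|t-\tau|}\epsilon_t\epsilon_\tau-T\Big).$$
The Toeplitz matrix $(\alpha^{|t-\tau|})$ has symbol $(1-\alpha^2)/|1-\alpha e^{i\vartheta}|^2\ge\frac{1-\alpha}{1+\alpha}$. So the double sum is at least $\frac{1-\alpha}{1+\alpha}T$, and $4Q_\kappa(\xi,1-\xi)\le\frac2{1+\alpha}T+O(1)$. Strict alternation attains this, because $\sum_{d\text{ odd}}\kappa_d=\frac1{1+\alpha}$.

*Uniform memory.* If a binary $\xi$ has $n\ge1$ ones, its $j$-th zero contributes at most $n/(n+j-1)$. The total is at most $1+n\ln(T/n)\le1+T/e$. Placing $\lceil T/e\rceil$ ones first gives $T/e-O(1)$. ∎

### E. Proof of Theorem 6

Define $p_t$ and $q_t$ as in Lemma 4. Relations (8) and (9) remain valid. Let $H_t$ be the largest value of $p_t+q_t$ over the modes affordable in slot $t$. The $H_t$ are i.i.d. and bounded by a constant $\bar H$ that does not depend on $\kappa$. By (8), $\mathbb EH_t=1$.

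Split time into blocks of length $n$. Discarding fewer than $n$ final slots, we may assume that $n$ divides $T$. Let $\Pi$ replace each entry of a sequence by the average of its block.

The sum of $p-\Pi p$ over any interval is at most $2n\bar H$ in absolute value, since only two partial blocks contribute. The same holds for $q-\Pi q$. Write $\kappa_d=\sum_{w\ge d}(\kappa_w-\kappa_{w+1})$ and replace one argument of $Q_\kappa$ at a time. This gives
$$Q_\kappa(p,q)\le Q_\kappa(\Pi p,\Pi q)+4n\bar H^2\kappa_1T .$$

Put $\zeta_t=\max\{(\Pi H)_t-1,0\}$ and $\xi_t=\min\{(\Pi p)_t,1\}$. Then $\Pi p\le\xi+\zeta$ and $\Pi q\le1-\xi+\zeta$. Therefore
$$Q_\kappa(\Pi p,\Pi q)\le Q_\kappa(\xi,1-\xi)+(1+\bar H)\sum_t\zeta_t .$$
These bounds hold for every realization and every schedule, including the offline optimum.

By Lemma 4, $Q_\kappa(\xi,1-\xi)\le\Gamma(\kappa)T/4+o(T)$ uniformly in $\xi$. Independence gives $\mathbb E\zeta_t\le\bar H/\sqrt n$. Together with (9), we obtain
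$$\limsup_{T\to\infty}\frac{\mathbb E\,\mathrm{OPT}_T}T\le\Big(\Gamma(\kappa)+O\big(n\kappa_1+n^{-1/2}\big)\Big)\sigma .$$
Take $n=\lceil\kappa_1^{-2/3}\rceil$. ∎
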